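\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\def\sX{{\mathsf X}}

\begin{document}

\title{A Separation Theorem for Distributed Estimation\\ over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local processors observe conditionally i.i.d.\ samples and report to a remote estimator over a noisy channel. We determine the effect of the noise, up to a logarithmic factor, for all estimation problems and all finite channels. Let $C_b$ be the largest mutual information attainable with $2^b$ input letters, and assign the price $b/C_b$ to a noiseless $b$-bit message. The number of channel uses that a problem requires equals the total price that it requires over noiseless links, within a logarithmic factor in each direction. The constants do not depend on the channel or on the problem. The result holds for parallel and for sequentially interactive protocols, and neither logarithm can be removed. The converse simulates the entire transcript, so lower bounds for noiseless links transfer to noisy ones regardless of how they were proved.
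\end{abstract}

\section{Introduction}

In distributed estimation, the samples are held by many processors, and the estimator sees only what they manage to transmit. Much is known when the links are noiseless \cite{ZDJW,Shamir,BGMNW,HOW}. Xu and Raginsky \cite{XR15,XR17} considered noisy links. They bounded the Bayes risk from below through two numbers, the capacity $C$ of the channel and the constant $\eta$ in its strong data processing inequality (SDPI). Later methods use $\chi^2$-contraction \cite{ACT} or Fisher information \cite{BO}. These bounds are evaluated, and checked for tightness, one problem at a time. They do not say which features of a channel matter in general, or how much a joint design can gain over quantization followed by channel coding.

Classical equivalence theorems \cite{BSST,KEM} do not answer these questions, because they need each link to carry many bits. Here a link may carry a small fraction of a bit, and the estimator may succeed only by combining many such links. Simulating each link separately \cite{HJMR} takes at least one bit per processor, which exceeds the total capacity by an unbounded factor.

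We prove that a separation theorem holds nevertheless (Theorem~\ref{th:main}). The channel enters only through a sequence $C_b$, which rises from $C_1\asymp\eta$ to $C$. A protocol that uses the channel $N$ times can be simulated by a noiseless protocol whose message lengths satisfy $\sum_i b_i/C_{b_i}=O(N\log N)$. Conversely, a noiseless protocol with $\sum_i b_i/C_{b_i}\le S$ can be run in $O(S\log S)$ channel uses. The first statement is the main contribution. Examples show that both are sharp.

The closest earlier result that we know is due to Braverman and Mao \cite{BM}. They simulate two-party protocols over a binary symmetric channel (BSC) with $O(CN)$ noiseless bits. Joseph, Mao and Roth \cite{JMR} applied this to locally private protocols in which every user holds one of two inputs. We allow any number of processors, any sample distribution and any finite channel. Simulating short blocks by rejection sampling goes back to Barak et al.\ \cite{BBCR}, and simulation as a route to distributed inference appears in \cite{ACT}. The new difficulty is that the likelihood of a block is a product of many expectations under a distribution that nobody knows. Our main tool rewrites this product as a sum of nonnegative terms, each of which can be sampled by a few processors.

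We first treat one processor, and then many. Throughout, each processor speaks once, with a blocklength fixed before it starts. Protocols that return to a processor are not covered.

\section{Main tools}

The channel $K=P_{V|U}$ is memoryless, has finite alphabets, and has capacity $C>0$. Logarithms are binary, except for $\ln$. The letter $c$ denotes a universal constant whose value may change, and $Pf=\int f\,{\rm d}P$. The squared Hellinger distance $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ is jointly convex and subadditive over products. It satisfies $\|p-q\|_{\rm TV}^2\le H^2\le(\ln2)D(p\|q)\le\chi^2(p\|q)$.

\medskip
\noindent{\em The price of a message.} For an integer $b\ge1$, define
\[
C_b=\max\{I(U;V): U\text{ takes at most $2^b$ values}\},\qquad \tau(b)=b/C_b .
\]
The sequence $C_b$ is akin to the nonlinear data processing curves of \cite{CPW}. We call $\tau(b)$ the {\em price} of $b$ bits. Since $C_b$ is nondecreasing and $C_b\le\min\{b\eta,C\}$,
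\begin{align}\label{eq:tau}
\tau(b+b')\le\tau(b)+\tau(b'),\qquad \tau(b)\ge\max\{1/\eta,\;b/C\}\ge1 .
\end{align}
For binary-input channels, $\tau(b)=b/C$. The following lemma is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lm:code}
For $0<\varepsilon<1$, one can send $b$ bits over $K$, without feedback and with maximal error probability at most $\varepsilon$, in at most $c\,\tau(b)\log(2/\varepsilon)$ channel uses.
\end{lemma}

\noindent{\em Sampling with public randomness.} Let $\mu$ be a measure of total mass at most $1$. A processor {\em delivers} $\mu$ if the estimator, on receiving its noiseless message, either obtains a point or declares failure, and obtains a point of $A$ with probability $\mu(A)$. Errors are measured in total variation. We use standard rejection sampling (cf.\ \cite{HJMR}).

\begin{lemma}\label{lm:deliver}
Let $\nu$ be a public probability measure, and let $l,\Lambda\ge1$ be public integers. A processor that knows a function $0\le f\le2^l$ with $\nu f\le1$ can deliver $f\,{\rm d}\nu$ with error at most $2^{-\Lambda}$, using $l+\Lambda+1$ bits.
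\end{lemma}
\begin{IEEEproof}
With probability $1-\nu f$, the processor reports failure. Otherwise it scans $2^{l+\Lambda}$ public samples from $\nu$, accepts each with probability $2^{-l}f$, and sends the first accepted index. The error is at most $(\nu f)\exp(-2^{\Lambda}\nu f)\le2^{-\Lambda}$.
\end{IEEEproof}

Suppose that the processors hold independent samples from an unknown $P$. For a public function $0\le f\le1$, a fresh processor can send a bit that equals $1$ with probability $f(X)$. We call this {\em testing} $Pf$, since it passes with probability $Pf$. A product is tested by testing its factors on different processors. If $0\le f\le A$, we can also test $e^{-Pf}$ with $A$ bits on average: draw a Poisson number with mean $A$, and test $P(1-f/A)$ that many times. This device is familiar from exact simulation \cite{BR}.

\medskip
\noindent{\em Three identities.} The right-hand sides below are built from factors that can be tested. See Appendix~\ref{app:id} for the proof.

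\begin{lemma}\label{lm:id}
Let $P$ be a distribution on a finite set. For a real function $g$,
\begin{align}
e^{Pg}&=\int_{\mathbb R} e^u\,P(g>u)\,e^{-P(u-g)^+}\,{\rm d}u,\label{eq:id1}\\
Pe^g-e^{Pg}&=\iint_{z<y}e^y\,P(g>y)\,P(g<z)\,e^{-P(y-\max\{g,z\})^+}\,{\rm d}z\,{\rm d}y.\label{eq:id2}
\end{align}
For $\phi$ with values in $\{0,1,2,\ldots\}$, put $\Pi(\phi)=\prod_{i\ge1}P(\phi<i)$. If $\chi$ has values in $\{0,1\}$, then
\begin{align}\label{eq:id3}
\Pi(\phi)P(\chi=0)-\Pi(\phi+\chi)
=\sum_{j\ge1}P(\chi=1,\phi=j-1)\,P(\chi=0,\phi\ge j)\prod_{1\le i<j}P(\phi+\chi<i)\prod_{i>j}P(\phi<i).
\end{align}
\end{lemma}

\section{Results for a single processor}

A {\em session} consists of $T$ channel uses by a processor that holds a point $x$ of a finite set $\sX$. The input $U_t$ is a function of $x$ and $V^{t-1}$. Let $\kappa_x$ be the law of the output $V^T$.

\begin{lemma}\label{lm:session}
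For all $x,x'$, we have $H^2(\kappa_x,\kappa_{x'})\le3T/\tau(1)$. For each $b\ge1$ there is a distribution $Q^{(b)}$ such that
\begin{align}\label{eq:tail}
\kappa_x\big\{v:\kappa_x(v)>2^bQ^{(b)}(v)\big\}\le c_0T/\tau(b)\qquad\text{for all }x,
\end{align}
where $c_0$ is universal.
\end{lemma}
\begin{IEEEproof}
Let $M=2^b$, fix $x_1,\ldots,x_M$, and run the session on $x_J$ with $J$ uniform. Given $V^{t-1}$, the input $U_t$ takes at most $M$ values. The chain rule gives $I(J;V^T)\le TC_b$.

For $M=2$, put $\bar\kappa=(\kappa_{x_1}+\kappa_{x_2})/2$. The first claim follows from
\[
(\ln2)I(J;V^T)\ge\tfrac12H^2(\kappa_{x_1},\bar\kappa)+\tfrac12H^2(\kappa_{x_2},\bar\kappa)\ge\tfrac14H^2(\kappa_{x_1},\kappa_{x_2}).
\]

For the second, let $F(x,Q)=D(\kappa_x\|M^{-1}\kappa_x+(1-M^{-1})Q)$. Draw the $x_j$ independently from any $\pi$. By symmetry we may take $J=1$, and Jensen's inequality over $x_2,\ldots,x_M$ gives
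\[
\sum_x\pi(x)F\Big(x,\sum_{x'}\pi(x')\kappa_{x'}\Big)\le\E\,I(J;V^T)\le TC_b .
\]
The function $F$ is continuous and convex in $Q$. By the minimax theorem, some $Q^{(b)}$ has $F(x,Q^{(b)})\le TC_b$ for all $x$.

Now $(\ln 2)D(p\|q)=\sum[p\ln(p/q)-p+q]$ is a sum of nonnegative terms. On the set in \eqref{eq:tail}, the ratio $p/q$ occurring in $F$ is at least $y=M^2/(2M-1)$, and $\ln y-1+1/y\ge b/c$. That set therefore has probability at most $cTC_b/b$.
\end{IEEEproof}

Since $\eta\le\max_{u,u'}H^2(K_u,K_{u'})$ \cite{OP}, the case $T=1$ shows that $C_1\le\eta\le3C_1$.

\begin{theorem}\label{th:single}
Let $\Lambda\ge1$ be an integer and $2^{-\Lambda}\le\lambda\le1$. Let $\mu_x\le\kappa_x/\lambda$ be measures of mass at most $1$. A processor holding $x$ can deliver $\mu_x$ with error at most $2^{1-\Lambda}$. The length of its message is set by public randomness, and the expected price is at most $c\Lambda\,(T/\lambda+\tau(1))$.
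\end{theorem}
\begin{IEEEproof}
For $s=1,\ldots,\Lambda$, let $b_s$ be the least $b$ with $\tau(b)>c_02^sT/\lambda$. By \eqref{eq:tau}, it exists and $\tau(b_s)\le c_02^sT/\lambda+\tau(1)$. Let $\nu$ be the average of the $\Lambda$ distributions $Q^{(b_s)}$.

Lay out the outputs $v$ in $[0,1]$ as consecutive intervals of length $\mu_x(v)$, starting at $0$, in decreasing order of $\kappa_x(v)/\nu(v)$. The remaining interval stands for failure. By \eqref{eq:tail}, the outputs with $\kappa_x(v)>\Lambda2^{b_s}\nu(v)$ lie to the left of $2^{-s}$. So a uniform point of $(2^{-s},2^{1-s}]$ gives an output whose density with respect to $\nu$ is at most $2^s\Lambda2^{b_s}/\lambda\le2^{b_s+3\Lambda}$.

Draw $s\ge1$ publicly with probability $2^{-s}$. If $s>\Lambda$, declare failure. Otherwise deliver this output by Lemma~\ref{lm:deliver}. By \eqref{eq:tau}, the price is at most $c_02^sT/\lambda+(4\Lambda+2)\tau(1)$. Averaging over $s$ completes the proof.
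\end{IEEEproof}

With $\lambda=1$, this simulates a session at price $O(\Lambda T)$ when $T$ is at least of order $\tau(1)$. Shorter sessions cannot pay for even one bit, so they must be simulated jointly.

\section{Results for multiple processors}

We work with the following model.
\begin{itemize}
\item Given the parameter $W$, the processors hold i.i.d.\ observations $X_1,X_2,\ldots$ with law $P=P_{X|W}$. An observation may be a whole local data set. Private and public randomness are allowed.
\item In a {\em noisy protocol}, the processors speak in turn. Before processor $i$ speaks, the estimator either stops or announces a blocklength $T_i\ge1$. These choices, and each channel input, may depend on all earlier channel outputs. The {\em cost} is at most $N$ if $\sum_iT_i\le N$ on every transcript.
\item In a {\em noiseless protocol}, the estimator announces $b_i\ge1$ instead, and processor $i$ sends $b_i$ bits without error. The {\em price} is at most $S$ if $\sum_i\tau(b_i)\le S$ on every transcript.
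\item These protocols are called {\em sequential}. A protocol is {\em parallel} if its lengths and encoders do not depend on anything received. The model of \cite{XR15} is parallel.
\end{itemize}
A protocol {\em $\delta$-simulates} another if, for every $P$, its output is within $\delta$ in total variation of the other's transcript, public randomness included. This is Le Cam's comparison of experiments \cite{LeCam}. The simulating protocol does not depend on $P$.

\begin{theorem}\label{th:main}
For $0<\delta<1$, put $c_\delta=c\,\delta^{-3}\log(2/\delta)$. For every channel and all $N,S\ge1$:
\begin{enumerate}
\item[(a)] A noisy protocol of cost at most $N$ can be $\delta$-simulated by a noiseless protocol of price at most $c_\delta N\log(2N)$. If the former uses at most $m$ processors, the latter uses at most $c_\delta m\log(2N)$.
\item[(b)] A noiseless protocol of price at most $S$ can be $\delta$-simulated, with the same bound on the number of processors, by a noisy protocol of cost at most $c_\delta S\log(2S)$.
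\end{enumerate}
In both parts, a parallel protocol is simulated by a parallel protocol.
\end{theorem}

\begin{IEEEproof}
For (b), there are at most $S$ messages. Send each by Lemma~\ref{lm:code} with $\varepsilon=\delta/S$.

For (a), it suffices to obtain error $c\delta$. Draw the public randomness of the given protocol and fix it. Include each processor's private randomness in its observation. Replace the observation by the table of channel inputs that it would produce in all positions of the protocol. We may thus assume that the observations lie in a finite set $\sX$ and that the encoders are deterministic.

The entire protocol is one session of length at most $N$ on the vector of all observations. If $3N/\tau(1)\le\delta^2$, Lemma~\ref{lm:session} shows that it can be simulated without communication. So assume that $\tau(1)\le3N/\delta^2$, and put $\Lambda=\lceil\log(3N/\delta^3)\rceil$.

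\smallskip
{\em Estimates for one session.} Consider a session of length $T$ after a given history. Let $Q$ be the average of the $\kappa_x$, restricted to its support. Define the following functions of $(x,v)$:
\[
r=\frac{\kappa_x(v)}{Q(v)},\qquad \chi=\I\{r\notin[\tfrac12,2]\},\qquad
g=\begin{cases}\ln r,&\chi=0,\\ -\ln2,&\chi=1.\end{cases}
\]
Considering the two values of $\chi$ separately gives
\[
(1+r)\chi+g^2\le c(\sqrt r-1)^2,\qquad e^{\pm2g+2\chi}\le1\pm2(r-1)+c(\sqrt r-1)^2 .
\]
Also $Qr=1$, and $Q(\sqrt r-1)^2\le3T/\tau(1)$ by Lemma~\ref{lm:session} and convexity. Hence there is a universal $c_1\ge1$ such that $\lambda=c_1T/\tau(1)$ satisfies, for every $x$,
\begin{align}\label{eq:lam}
Q\chi\le\lambda,\qquad\kappa_x\chi\le\lambda,\qquad2Qg^2\le\lambda,\qquad Qe^{\pm2g+2\chi}\le1+\lambda .
\end{align}
Note that $\lambda\ge2^{-\Lambda}$. Put $\theta=1/80$. Call the session {\em short} if $\lambda\le\theta$, and {\em long} otherwise. For a long session, a fresh processor delivers $\kappa_x$ by Theorem~\ref{th:single}, at expected price at most $c\Lambda T$.

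Short sessions of sequential protocols are treated in Appendix~\ref{app:seq}. Here we finish the parallel case.

\smallskip
{\em Parallel protocols.} For a short session, let $\kappa'_x$ be $\kappa_x$ conditioned on $\chi=0$. By \eqref{eq:lam},
\[
\kappa_x=(1-\lambda)\kappa'_x+\lambda\kappa''_x
\]
for a distribution $\kappa''_x\le\kappa_x/\lambda$. Moreover $r'=\kappa'_x/Q$ satisfies $r'\le4$ and $Q(r'-1)^2\le c\lambda$.

Let $\bar\lambda$ be the sum of $\lambda$ over the short sessions. Reserve a pool of $n=\lceil\bar\lambda/\delta^2\rceil$ processors. Assign the short sessions independently, using public randomness:
\begin{itemize}
\item With probability $\lambda$, a fresh processor delivers $\kappa''_x$ by Theorem~\ref{th:single}. This contributes at most $c\Lambda T$ to the expected price.
\item Otherwise the session goes to a uniformly chosen member of the pool.
\end{itemize}
A pool member with assigned set $I$ delivers the product of the measures $\kappa'_x$ over $I$. The density $f$ of this product, with respect to the product of the $Q$'s, has second moment at most $A=\exp(c\sum_{i\in I}\lambda_i)$. Discarding the outputs with $f>2^\Lambda A$ loses mass at most $2^{-\Lambda}$. Lemma~\ref{lm:deliver} then needs at most $c(\Lambda+\sum_{i\in I}\lambda_i)$ bits. The price of the pool is at most $c\tau(1)(n\Lambda+\bar\lambda)\le c\Lambda N/\delta^2$.

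The delivery errors total at most $c(N+n)2^{-\Lambda}\le c\delta$, so suppose that all deliveries are exact. Let $\hat P$ be the empirical law of the pool. Given $\hat P$, the session outputs are independent, and a short one has law $(1-\lambda)\hat P\kappa'+\lambda P\kappa''$. Its expected squared Hellinger distance from $P\kappa$ is at most
\[
\E\,\chi^2(\hat P\kappa'\|P\kappa')=\frac1n\,Q\Big[\frac{{\rm Var}_P\,r'}{Pr'}\Big]\le\frac{16}{n}\,QP(r'-1)^2\le\frac{c\lambda}{n},
\]
where $0/0=0$. The first inequality is clear where $Pr'\ge\frac12$. Elsewhere the ratio is at most $4$, and $4\le16(Pr'-1)^2$. Summing over sessions, the transcript is within $(c\bar\lambda/n)^{1/2}\le c\delta$ of the true one.

The expected price is at most $c\Lambda N/\delta^2$, and there are at most $m+n\le cm/\delta^2$ processors. Abort if the publicly chosen lengths have price above $c\Lambda N/\delta^3$. By Markov's inequality, this adds error at most $\delta$.
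\end{IEEEproof}

Fix a statistical model, a prior, and a loss with values in $[0,1]$. Let $R_K(N)$ be the Bayes risk optimized over noisy protocols of cost at most $N$. Let $R_0(S)$ be the same for noiseless protocols of price at most $S$. Take both classes parallel or both sequential. Theorem~\ref{th:main} and \eqref{eq:tau} give the following.

\begin{corollary}\label{co:risk}
For every estimation problem and every channel,
\[
R_K(N)\ge R_0\big(c_\delta N\log(2N)\big)-\delta,\qquad
R_K\big(c_\delta S\log(2S)\big)\le R_0(S)+\delta .
\]
The same holds for minimax risks. The noiseless protocols in the first inequality use at most $c_\delta CN\log(2N)$ bits and at most $c_\delta\eta N\log(2N)$ processors.
\end{corollary}

For a distortion $\ell$ that is unbounded or has a small mean, apply the corollary to the loss $\I\{\ell>\rho\}$, and use $\E\ell\ge\rho\,\mathbb P(\ell>\rho)$ as in \cite{XR15}. For a binary-input channel, the corollary says that a problem requiring $B$ noiseless bits requires $B/C$ channel uses, up to a logarithmic factor. For general channels, the ratio of capacities is not the right rate of exchange.

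\begin{corollary}\label{co:exchange}
For channels $K$ and $K'$, let $\Gamma=\sup_bC_b(K')/C_b(K)$. Every protocol of cost $N$ over $K'$ can be $\delta$-simulated over $K$ at cost at most $c_\delta S\log(2+2S)$, where $S=c_\delta\Gamma N\log(2N)$. Some estimation problem requires at least $\Gamma/c$ times as many uses of $K$ as of $K'$.
\end{corollary}
\begin{IEEEproof}
Compose the two parts of Theorem~\ref{th:main}, using $\tau_K\le\Gamma\tau_{K'}$. For the second claim, choose $b$ attaining $\Gamma$. Let every processor observe a uniform $b$-bit string $W$, to be recovered with error probability at most $1/4$. By Lemma~\ref{lm:code}, $c\tau_{K'}(b)$ uses of $K'$ suffice. Given all private and public randomness, each use of $K$ reveals at most $C_b(K)$ bits about $W$. Fano's inequality shows that $\tau_K(b)/c$ uses are needed.
\end{IEEEproof}

The first two examples show that neither logarithm in Theorem~\ref{th:main} can be removed. In each, the upper bound is parallel and the lower bound holds for sequential protocols.

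\medskip
\noindent{\bf Example 1: Detecting a rare event.} Let $K={\rm BSC}(1/4)$. The observations are ${\rm Bern}(0)$ or ${\rm Bern}(p)$ with equal prior probabilities, where $p\le1/2$. With $\lceil3/p\rceil$ noiseless one-bit messages, the error probability is below $0.03$ and the price is $S\le c/p$.

In a noisy session of length $T$, the output laws satisfy $\kappa_1\le3^T\kappa_0$. Bounding the divergence both by $\log\frac1{1-p}$ and through $\chi^2$ gives
\[
D\big(\kappa_0\,\|\,(1-p)\kappa_0+p\kappa_1\big)\le c\min\{p,\;p^23^T\}\le\frac{c\,pT}{\log(1/p)} .
\]
For the last step, distinguish whether $3^T\le p^{-1/2}$. By the chain rule and Pinsker's inequality, error probability $1/4$ requires $N\ge\log(1/p)/(cp)$. This is of order $S\log S$.

\medskip
\noindent{\bf Example 2: Recovering tables of many sizes.} For $j=L+1,\ldots,2L$, let $W_j$ be a table of $n_j=2^{2L-j}$ strings of $4^j$ bits each. All bits are independent and uniform. For each $j$, a processor observes an independent uniform address in $W_j$ and the string stored there. The loss is the fraction of wrongly recovered strings of $W_j$, averaged over $j$.

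The channel input is a tuple $(u_j)$ with $u_j\in\{0,1\}^{2\cdot4^j}$. The output is $(j,u_j)$ with probability $2^{-j}$, and an erasure with the remaining probability. Then
\[
C_b\le\sum_j2^{-j}\min\{b,\,2\cdot4^j\}\le c\sqrt b,\qquad\text{so}\qquad\tau(b)\ge\sqrt b/c .
\]
Let $N=3\cdot4^L$ processors send their observations uncoded, in one channel use each. A given string is missed with probability $(1-4^{-L})^N\le e^{-3}$, so the risk is below $0.05$.

Now take a noiseless protocol of price at most $S$. Let $a_j$ be the expected fraction of $W_j$ that it recovers. Given the other tables and the past, message $i$ reveals at most $\min\{b_i,4^j\}$ bits about $W_j$. Fano's inequality, applied to each string, gives $n_j(4^ja_j-1)\le\E\sum_i\min\{b_i,4^j\}$. Hence
\[
\sum_ja_j\le1+4^{-L}\,\E\sum_i\sum_j2^{-j}\min\{b_i,4^j\}\le1+c\,4^{-L}S .
\]
Risk $1/2$ therefore requires $S\ge(L/2-1)4^L/c$, which is of order $N\log N$.

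This channel also shows that $\eta$ and $C$ do not determine the price. At $b=8^L$ we have $\min\{b\eta,C\}\ge4^L/2$, whereas $C_b\le c\,8^{L/2}$.

\medskip
\noindent{\bf Example 3: Observations with different laws.} Let $W$ be uniform on $\{\pm1\}^m$ with $m$ large, and let processor $i$ observe $W_i$. The goal is to find $\widehat W\in\{\pm1\}^m$ with $\langle\widehat W,W\rangle\ge10\sqrt m$. Use a BSC with crossover probability $\frac12-10/\sqrt m$. By Chebyshev's inequality, uncoded transmission succeeds with probability at least $0.99$, at cost $N=m$. A noiseless protocol that hears from at most $\sqrt m$ processors succeeds with probability at most $1/81$. Each message has price at least $m/c$, so a price of order $N^{3/2}$ is necessary. Thus Theorem~\ref{th:main}(a) needs identically distributed observations.

\appendices

\section{Proof of Lemma~\ref{lm:code}}\label{app:code}

Average an input law attaining $C_b$ with the uniform law on its support. By concavity, the resulting mutual information $I$ is at least $C_b/2$. The ratio $r=P_{V|U}/P_V$ is now at most $2^{b+1}$. Since
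\[
r\ln^2r\le c\,(1+(\ln r)^+)(r\ln r-r+1),
\]
the information density has second moment at most $cbI$.

Take $T=\lceil c'b/I\rceil$, with $c'$ a large constant. By Chebyshev's inequality, the information density $i_T$ of $T$ independent uses satisfies $\mathbb P(i_T\le b+3)\le1/8$. Feinstein's lemma \cite{Feinstein} gives a code with $2^b$ words and maximal error probability at most $\mathbb P(i_T\le b+3)+2^{-3}\le1/4$. Repeat it $O(\log(2/\varepsilon))$ times and take a majority vote.

\section{Proof of Lemma~\ref{lm:id}}\label{app:id}

The function $F(u)=\exp(P\min\{g,u\})=e^ue^{-P(u-g)^+}$ rises from $0$ to $e^{Pg}$. Its derivative is $P(g>u)F(u)$ almost everywhere. This proves \eqref{eq:id1}.

Subtract \eqref{eq:id1} from $Pe^g=\int e^yP(g>y)\,{\rm d}y$. Then \eqref{eq:id2} follows from
\[
1-e^{-P(y-g)^+}=\int_{-\infty}^yP(g<z)\,e^{-P(y-\max\{g,z\})^+}\,{\rm d}z ,
\]
in which the integrand is the derivative in $z$ of the exponential.

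For \eqref{eq:id3}, let $A_j=\{\chi=0\text{ or }\phi<j-1\}$ and $B_j=\{\phi<j\}$. Then $A_j\cup B_j=A_{j+1}$ and $A_j\cap B_j=\{\phi+\chi<j\}$. Put
\[
D_j=P(A_j)\prod_{1\le i<j}P(\phi+\chi<i)\prod_{i\ge j}P(\phi<i).
\]
Any two events satisfy $P(A)P(B)=P(A\cap B)P(A\cup B)+P(A\setminus B)P(B\setminus A)$. Hence $D_j-D_{j+1}$ is the $j$th term in \eqref{eq:id3}. Finally, $D_1=\Pi(\phi)P(\chi=0)$, and $D_j=\Pi(\phi+\chi)$ for large $j$.

\section{Proof of Theorem~\ref{th:main}(a) for sequential protocols}\label{app:seq}

The histories of completed sessions form a finite tree, which the simulator descends. A long session is generated by Theorem~\ref{th:single}, as before. If the next session is short, the simulator makes a {\em move} over a random number of sessions. We define the law of a move, give an exact procedure for sampling it, and then truncate that procedure to control its price.

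\medskip
\noindent{\em The law of a move.} Number the coming sessions $t=1,2,\ldots$, and call their outputs $v_t$. The objects $Q_t,r_t,\chi_t,g_t,\lambda_t$ of \eqref{eq:lam} are determined by $v^{t-1}$. Write $Q(v^t)=\prod_{s\le t}Q_s(v_s)$. Let $k$ be the first $t$ such that $\lambda_1+\cdots+\lambda_t\ge\theta$, or session $t+1$ is long, or the protocol stops after session $t$. Then $k$ is a stopping time and $\sum_{t\le k}\lambda_t\le2\theta$.

For fixed outputs, regard $r_t,\chi_t,g_t$ as functions of $x$. Each true session uses a fresh observation, so the true probability of $v^k$ is $Q(v^k)\prod_{t\le k}Pr_t$. Define
\[
G_t=\sum_{s\le t}g_s,\qquad\phi_t=\sum_{s\le t}\chi_s,\qquad
\beta_t=e^{PG_t}\,\Pi(\phi_t),\qquad\rho_t=\beta_{t-1}Pr_t-\beta_t .
\]
Since $\beta_0=1$, telescoping gives
\begin{align}\label{eq:tele}
\prod_{t\le k}Pr_t=\beta_k+\sum_{t\le k}\rho_t\prod_{t<s\le k}Pr_s .
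\end{align}
Write $r,\chi,g,\lambda$ for the objects of session $t$, and $\phi=\phi_{t-1}$. Using $Pr=P(r\chi)+Pe^g-\frac12P\chi$, we get $\rho_t=e^{PG_{t-1}}(\Delta_1+\Delta_2+\Delta_3+\Delta_4)$, where
\begin{align*}
\Delta_1&=\Pi(\phi)\,P(r\chi),&
\Delta_2&=\Pi(\phi)\,P\chi\;P(e^g-\tfrac12),\\
\Delta_3&=\Pi(\phi)\,P(\chi=0)\,(Pe^g-e^{Pg}),&
\Delta_4&=e^{Pg}\big[\Pi(\phi)P(\chi=0)-\Pi(\phi+\chi)\big].
\end{align*}
All four are nonnegative, by Lemma~\ref{lm:id} and $e^g\ge\frac12$.

Let $\sigma$ give mass $\beta_kQ(v^k)$ to the {\em complete} move $v^k$, and mass $\rho_tQ(v^t)$ to the {\em interrupted} move $v^t$, for $1\le t\le k$. By \eqref{eq:tele}, a move from $\sigma$ followed by the true protocol has the true law. In particular, $\sigma$ is a probability measure. By induction from the leaves of the tree, successive moves and long sessions generate the true transcript exactly.

\medskip
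\noindent{\em Sampling a move.} We repeat the following {\em trial} until it succeeds. Each delivery and each test uses fresh processors. Any failure ends the trial.

\begin{enumerate}
\item Draw $a$ uniformly from $\{0,\ldots,4\}$ and $\xi$ uniformly from $(0,\frac12]$, both publicly. If $a\ge1$, let $t$ be the first index $t\le k$ with $\lambda_1+\cdots+\lambda_t\ge\xi$. If there is none, or if $a=0$, let $t=k+1$. Since $\lambda_t$ is determined by $v^{t-1}$, the index $t-1$ is a stopping time.
\item A processor with observation $x_0$ delivers $(v^{t-1},u)$ from the measure
\begin{align}\label{eq:first}
\tfrac12\,e^u\,\I\{u<G_{t-1}(x_0)\}\,Q(v^{t-1})\,{\rm d}u .
\end{align}
Then test $e^{-P(u-G_{t-1})^+}$.
\item If $a=0$, test $\Pi(\phi_k)$ and return the complete move $v^k$. If $a\ge1$ and $t=k+1$, fail. Otherwise generate $v_t$ with probability $\Delta_aQ_t(v_t)/(2\lambda)$, as described below, and return the interrupted move $v^t$.
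\end{enumerate}

By \eqref{eq:lam}, $\exp(\pm2G_s+2\phi_s-\sum_{i\le s}\lambda_i)$ is a supermartingale under $Q$ for each fixed $x$. So $Z=|G_{t-1}|+\phi_{t-1}$ satisfies
\begin{align}\label{eq:mom}
Qe^{2Z(x)}\le2e^{2\theta}\le3\qquad\text{for all }x .
\end{align}
In particular, \eqref{eq:first} has mass $\frac12Qe^{G_{t-1}(x_0)}\le1$. By \eqref{eq:id1}, step 2 passes with output $v^{t-1}$ with probability $\frac12e^{PG_{t-1}}Q(v^{t-1})$.

The four cases of step 3 are as follows. Recall that $|g|\le\ln2$. Each delivered measure has mass at most $1$ by \eqref{eq:lam}.
\begin{itemize}
\item $a=1$. A processor delivers $\chi\kappa_x/(2\lambda)$. Test $\Pi(\phi)$.
\item $a=2$. A processor delivers $\chi Q_t/\lambda$. Test $\frac12P(e^g-\frac12)$ and $\Pi(\phi)$.
\item $a=3$. Use \eqref{eq:id2}. Of the indicators $\I\{g>y\}$ and $\I\{g<z\}$, let $\alpha$ be the first if $y+z\ge0$, and the second otherwise. Let $\alpha'$ be the other one. For $z<y$, the equality $\alpha=1$ forces $|y|,|z|\le|g|$. Hence
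\[
(2\lambda)^{-1}e^y\alpha\,\I\{z<y\}\,Q_t(v_t)\,{\rm d}z\,{\rm d}y
\]
has mass at most $2Q_tg^2/\lambda$. A processor delivers $(v_t,y,z)$ from it. Test $P\alpha'$, $e^{-P(y-\max\{g,z\})^+}$, $P(\chi=0)$ and $\Pi(\phi)$.
\item $a=4$. Use \eqref{eq:id3}. A processor with observation $x$ delivers $\chi Q_t/\lambda$ and also reports $j=\phi(x)+1$. This supplies the first factor of the $j$th term. Test the remaining factors of that term, and test $e^{-P(\ln2-g)}=\frac12e^{Pg}$.
\end{itemize}

A trial returns the complete move $v^k$ with probability $\frac15\cdot\frac12\beta_kQ(v^k)$. It returns the interrupted move $v^t$ with probability
\[
\frac15\cdot2\lambda_t\cdot\frac12e^{PG_{t-1}}Q(v^{t-1})\sum_{a=1}^4\frac{\Delta_aQ_t(v_t)}{2\lambda_t}=\frac{\rho_tQ(v^t)}{10}.
\]
Thus a trial succeeds with probability exactly $1/10$, and a successful trial has law $\sigma$.

An interrupted move requires $\xi\le2\theta$, which has probability $1/20$. Each trial therefore returns a complete move with probability at least $1/20$. A complete move consumes at least $\theta$ of the total $\sum\lambda\le c_1N/\tau(1)$, or precedes a long session, or ends the protocol. There are at most $c_1N/(\theta\tau(1))$ long sessions. So the expected number of trials is at most $c(1+N/\tau(1))$. It is also at most $10m$, since every move covers at least one session.

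\medskip
\noindent{\em Truncation.} Given $a,\xi,x_0$, the path delivered in step 2 has measure $\frac12e^{G_{t-1}(x_0)}Q$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, $e^{Z(x)}$ has integral at most $2$ under this measure, for every $x$. Hence $\I\{Z(x)>\Lambda\}$ and $(Z(x)-\Lambda)^+$ have integrals at most $2e^{-\Lambda}$. Each of the following changes therefore alters a trial with probability at most $c2^{-\Lambda}$.
\begin{itemize}
\item Restrict \eqref{eq:first} to $Z(x_0)\le\Lambda$. Then $u\le\Lambda$, and the density with respect to $Q(v^{t-1})\cdot\frac12e^{-|u|}{\rm d}u$ is at most $e^{2\Lambda}$.
\item In the test of step 2, cap $(u-G_{t-1})^+$ at $2\Lambda$. The probability of passing changes by at most $P(Z-\Lambda)^+$.
\item Omit the tests of $P(\phi_{t-1}<i)$ for $i>\Lambda+1$. One of them would have failed with probability at most $P(Z-\Lambda)^+$. When $a=4$, fail if $j>\Lambda+1$.
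\item Carry out the delivery in step 3 for $a=1$ by Theorem~\ref{th:single}. Its expected price is at most $c\Lambda\tau(1)$, because $T/\lambda=\tau(1)/c_1$.
\item Carry out the other deliveries by Lemma~\ref{lm:deliver}, with at most $c\Lambda$ bits each. In step 3, their densities are at most $2/\lambda\le2^{\Lambda+1}$ with respect to $Q_t$, or to its product with the uniform law on $[-\ln2,\ln2]^2$.
\end{itemize}
The functions in the exponential tests of step 3 are bounded by $\ln4$. All message lengths are now known before the messages are sent. Given the past, a trial has expected price at most $c\Lambda\tau(1)$ and uses at most $c\Lambda$ processors on average.

Couple the truncated simulator with the exact one. Including the long sessions, they differ with probability at most $cN2^{-\Lambda}\le c\delta$. Up to the first difference, the expected price is at most
\[
c\Lambda N+c\Lambda\tau(1)\big(1+N/\tau(1)\big)\le c\Lambda N/\delta^2,
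\]
and the expected number of processors is at most $c\Lambda m$. Abort before either quantity would exceed $1/\delta$ times its bound. By Markov's inequality, the total error remains at most $c\delta$. This completes the proof of Theorem~\ref{th:main}.

\end{document}
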